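# Trained Neural Networks Are Hypertranscendental Functions of Their Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic goal of deep learning theory is to describe which interpolating network is selected by training. We prove that, for nonlinear networks of finite width, this selection has no closed form. Fix generic inputs and a generic initialization, and regard the prediction of the trained network as a function of the $n\ge2$ labels. We show that this function satisfies no algebraic partial differential equation. The result holds at every depth, for the standard smooth activations when the first hidden layer has more than $n$ neurons, and for ReLU under an explicit condition on activation patterns. It also holds for gradient descent with all but countably many stable step sizes. Consequently, the trained network cannot be expressed through analytic functions of fewer than $n$ variables, whichever special functions are admitted. Nor is it selected by a regularizer built from such functions, even one that depends on the data and the initialization.

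## 1 Introduction

An overparameterized network can fit its training set in infinitely many ways, and gradient-based training picks one of them. Which one does it pick? Can the answer be written down, as a formula or as the solution of an explicit optimization problem? This is the problem of *implicit bias*.

Park [1] used differential Galois theory to argue that the gradient flow of a four-parameter network has no Liouvillian solution. Such a statement leaves two possibilities open. First, the endpoint may be simple even when the path is not. For diagonal linear networks, the endpoint minimizes an explicit regularizer, which is found without solving the flow [2]. Second, the Liouvillian class excludes even most Bessel functions, so a larger supply of special functions might suffice. We rule out both possibilities for overparameterized networks, using the following notion.

**Definition (informal, hypertranscendental function).** A function is hypertranscendental if it satisfies no nontrivial algebraic partial differential equation.

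A hypertranscendental function of $n$ variables cannot be assembled from analytic functions of fewer variables by arithmetic, composition, differentiation and implicit functions (Lemma 1). The conclusion therefore does not depend on a chosen list of known functions.

We consider a fully connected network of depth $L\ge2$, with input $x\in\mathbb R^d$ and scalar output. All weights and biases are trained by gradient flow on the square loss:

$$F(x;\theta)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big)+b_L,$$

$$\dot\theta=\sum_{i=1}^n\big(y_i-F(x_i;\theta)\big)\nabla_\theta F(x_i;\theta),\qquad\theta(0)=\theta_0.\tag{1}$$

Let $x_0$ be a test input, and call $\pi=(x_0,\dots,x_n,\theta_0)$ the *configuration*. Let $Y_\pi\subset\mathbb R^n$ be the set of labels for which (1) converges to an interpolating point $\theta_\infty$ where the $n$ gradients $\nabla_\theta F(x_i;\theta_\infty)$ are linearly independent. We study the *trained prediction*

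$$\hat y_\pi(y)=F(x_0;\theta_\infty),\qquad y\in Y_\pi.$$

The obstruction comes from resonances. The Taylor coefficients of $\hat y_\pi$ have denominators $m_1\lambda_1+\dots+m_n\lambda_n$, where the $\lambda_i$ are the eigenvalues of the tangent kernel. Because features are learned, the final eigenvalues move with the labels. This makes the orders of the poles grow too quickly for any algebraic differential equation to hold.

Our contributions are the following.

- For tanh, sigmoid, softplus, SiLU, Mish and GELU networks with more than $n$ neurons in the first hidden layer, $\hat y_\pi$ is hypertranscendental throughout $Y_\pi$, for almost every $\pi$ (Theorem 1).
- The same holds, on an open set of labels, for wide ReLU networks (Theorem 2) and for gradient descent (Corollary 1).
- An optimization problem written with analytic functions of fewer than $n$ variables reproduces the trained prediction only on a null subset of these labels (Theorem 3, Corollary 2). The threshold $n$ is optimal.

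## 2 Related Work

### 2.1 Solvability of training dynamics

Linear networks have exact solutions under alignment or balance assumptions [3, 4]. Park [1] applies the non-integrability criterion of Ayoul and Zung [5] to a variational equation along an explicit trajectory. We also perturb explicit trajectories, but we use no result of [1].

### 2.2 Implicit bias in regression

Explicit regularizers are known for the kernel limit [6], diagonal linear networks [2] and commuting parametrizations [7]. Razin and Cohen [8] exclude norms in matrix factorization. Vardi and Shamir [9] exclude every nontrivial data-independent regularizer for a ReLU neuron, and Zhang et al. [10] give further obstructions to data-independent regularizers.

Vardi and Shamir propose looking instead for a regularizer that is "data-dependent in some simple way". Corollary 2 shows that an exact one does not exist, for a very broad meaning of "simple".

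### 2.3 Hypertranscendence

Ostrowski [11] proved that $\sum_k x^k/k^s$ satisfies no algebraic partial differential equation, and deduced that it is not a superposition of algebraic functions and analytic functions of one variable. We use the same link to superpositions, through Kolchin's differential type [12].

Lemma 4 builds on Hurwitz's linearization of the coefficient recursion of an algebraic differential equation [13], and on the pole test for solvability in lattice enumeration [14, 15]. The additional idea is to use the growing order of a moving pole. Lemma 3 is an elementary analogue of specialization theorems such as [16]. The first step in the proof of Theorem 3 is a standard desingularization argument, as in [17].

## 3 Preliminaries

Throughout, $n\ge2$, analytic means real analytic, and "almost every" refers to Lebesgue measure. We write $\mathbf e_i$ for the standard basis vectors and $\mathbb N_+=\{1,2,\dots\}$. The lemmas of this section are proved in Appendix B.

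### 3.1 Closed-form functions

**Definition 1 (type, hypertranscendence).** Let $\varphi$ be an analytic function on a connected open set, or a formal power series over a field of characteristic zero. Let $\tau_N(\varphi)$ be the transcendence degree, over the coefficient field, of its partial derivatives of order at most $N$. We say $\varphi$ has *type at most $k$* if $\tau_N(\varphi)=O(N^k)$. It is *hypertranscendental* if all its partial derivatives, including $\varphi$ itself, are algebraically independent.

A function and its Taylor series at any point have the same $\tau_N$.

**Lemma 1.**

(a) Analytic functions of $k$ variables have type at most $k$. Algebraic and Liouvillian functions of any number of variables have type $0$.

(b) Functions of type at most $k$ are closed under arithmetic, composition and differentiation, and under solving $h(y,z)=0$ for $z$ when $\partial_zh$ is invertible.

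(c) A function or series in $n$ variables fails to be hypertranscendental exactly when it has type at most $n-1$. This happens whenever it satisfies a nontrivial algebraic differential equation with polynomial coefficients.

**Example 1.** The Gamma and zeta functions have type at most $1$. The hypergeometric function ${}_2F_1(a,b;c;z)$, with all four arguments varying, has type at most $4$.

**Example 2.** A diagonal linear network initialized at scale $\alpha$ selects $\beta=2\alpha^2\sinh(X^\top\nu)$, where $\nu$ is determined by $X\beta=y$ [2]. Its trained prediction has type $0$ for every $n$.

### 3.2 Training systems

**Definition 2 (training system).** A training system consists of analytic vector fields $V_1,\dots,V_n$ and analytic functions $f_0,\dots,f_n$ near a point $\theta_0$, such that $K=(V_jf_i(\theta_0))_{1\le i,j\le n}$ is symmetric. It is *regular* if $K$ is positive definite. For $s\in\mathbb R^n$, its flow is

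$$\dot\theta=\sum_{i=1}^nr_iV_i(\theta),\qquad r_i=f_i(\theta_0)+s_i-f_i(\theta),\qquad\theta(0)=\theta_0.$$

Its *response* is $H(s)=f_0(\theta(\infty))-f_0(\theta_0)$. Its *hierarchy* is the collection of numbers $V_{j_k}\cdots V_{j_1}f_i(\theta_0)$, for $k\ge1$ and $0\le i\le n$.

A *gradient system* has $V_i=\nabla f_i$. The network gives the gradient system with $f_i=F(x_i;\cdot)$. There $K$ is the tangent kernel, and the hierarchy is that of Huang and Yau [18].

**Lemma 2.** The flow of a regular system converges exponentially for small $s$. The convergence is uniform on a complex neighborhood of $s=0$, of $\theta_0$, and of any analytic parameters, so $H$ is analytic in all of them. Each Taylor coefficient of $H$ is a universal rational function of the hierarchy. Its denominator is a polynomial in $K$ that does not vanish at positive definite matrices.

A *rescaling* replaces $(V_i,f_i,f_0)$ by $(\beta V_i,\ \alpha f_i+c_i,\ \alpha_0f_0+c_0)$, where $\alpha\beta>0$ and $\alpha_0\ne0$. It replaces $H(s)$ by $\alpha_0H(s/\alpha)$. For gradient systems, examples are an affine change of the output and a substitution $\theta\mapsto\theta_*+\delta\theta$.

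A *degeneration* of the network is a training system whose hierarchy is an entrywise limit of hierarchies of rescaled network systems, with $\pi$ allowed to vary. Rescalings and limits of degenerations are again degenerations.

### 3.3 Families of responses

A power series has *complexity at most $N$* if the monomials of degree at most $N$ in its derivatives of order at most $N$ are linearly dependent. Thus it is hypertranscendental exactly when its complexity is infinite. Multiplying the series or its variables by nonzero constants does not change the complexity.

Let $\Pi$ be a connected open subset of a Euclidean space, and let $\Pi^\circ\subset\Pi$ be open. A *family* is a collection of series $H_\pi$, $\pi\in\Pi^\circ$, whose coefficients are quotients of analytic functions on $\Pi$, with denominators that do not vanish on $\Pi^\circ$. It is *bounded* if its members have uniformly bounded complexity. By Lemma 2, systems depending analytically on $\pi$ give a family of responses over the set where they are regular.

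**Lemma 3.**

(a) Either a family is bounded, or almost every member is hypertranscendental.

(b) The derivative of a bounded family with respect to a parameter is bounded.

(c) If the responses of the network form a bounded family, then the response of every regular degeneration has finite complexity.

We often use (a) in this form: a family is bounded as soon as its members have finite complexity on a set of positive measure.

### 3.4 A criterion for hypertranscendence

Let $\lambda_1,\dots,\lambda_n$ be indeterminates. Let $\mathcal O\subset\mathbb R(\lambda)$ be the ring of rational functions with no pole along any hyperplane $m\cdot\lambda=0$, $m\in\mathbb N_+^n$. A nonzero rational function that omits one of the variables is a unit of $\mathcal O$.

**Lemma 4.** Let $\kappa\ne0$ be real and put $\Lambda_i=\lambda_i(1+s_i)^\kappa$. Suppose

$$I(s)=I_0(s)+\sum_{m\in\mathbb N_+^n}\frac{c_m(s)\,s^m}{m\cdot\Lambda},\tag{2}$$

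where $I_0,c_m\in\mathcal O[[s]]$ and every $c_m(0)$ is a unit of $\mathcal O$. Then $I$ is hypertranscendental over $\mathbb R(\lambda)$. In particular, it is not a bounded family on any nonempty open set of $\lambda$.

## 4 Hypertranscendence of trained networks

The proofs of Lemmas 5–10 are given in Appendix A.

### 4.1 Smooth activations

**Assumption 1.** The activation $\sigma$ is analytic on $\mathbb R$, and some sequence of functions $z\mapsto\alpha\,\sigma(\beta z+b)+c$ converges to $e^z$, pointwise with all derivatives.

The usual smooth activations satisfy this. Let $b\to-\infty$ in the following expressions.

| Activation | Expression |
|---|---|
| sigmoid, softplus | $e^{-b}\sigma(z+b)$ |
| tanh | $\tfrac12e^{-2b}\big(\sigma(z/2+b)+1\big)$ |
| SiLU, Mish | $b^{-1}e^{-b}\sigma(z+b)$ |
| GELU | $\sigma(b-z/b)/\sigma(b)$ |

**Theorem 1.** Suppose that $\sigma$ satisfies Assumption 1, that $d\ge2$, and that the first hidden layer has at least $n+1$ neurons. The depth and the other widths are arbitrary. Then for almost every configuration $\pi$, the set $Y_\pi$ is nonempty and open, and $\hat y_\pi$ is analytic and hypertranscendental on each of its connected components.

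*Proof.* We first show that the network responses do not form a bounded family. To do so, we degenerate the network to an exponential model (Lemma 5), extract one coefficient of its response (Lemma 6), and compute that coefficient (Lemma 7). We then pass from labels near the initial outputs to all of $Y_\pi$.

Consider the gradient system in $w_0,\dots,w_n\in\mathbb R^d$, started at $w=0$, given by

$$f_i=a_ie^{w_i\cdot x_i}+\epsilon_ie^{w_0\cdot x_i}\quad(1\le i\le n),\qquad f_0=e^{w_0\cdot x_0}.\tag{3}$$

Its kernel is $\operatorname{diag}(a_i^2|x_i|^2)$ plus a positive semidefinite matrix. It is therefore regular when $a_i\ne0$ and $x_i\ne0$ for all $i\ge1$.

**Lemma 5.** Let $x_0,\dots,x_n$ be distinct vertices of their convex hull. Let $a_i>0$ and $\epsilon_i=\epsilon\,e^{c\cdot x_i}$, with $\epsilon>0$ and $c\in\mathbb R^d$. Then (3) is a degeneration of the network.

Since $d\ge2$, these conditions define a nonempty open set of $(\epsilon,c,a,x)$. The lemma also shows that some network configuration is regular. As $\det K$ is analytic and $K$ is positive semidefinite, almost every configuration is regular.

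**Lemma 6.** Let $I$ be the coefficient of $\epsilon_1\cdots\epsilon_n$ in the response of (3). If the network responses form a bounded family, then $I$ is a bounded family in $(a,x)$, over the whole set where $a_i\ne0$ and $x_i\ne0$ for $i\ge1$.

**Lemma 7.** Take $x_0=\mathbf e_2$, $x_1=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $x_2=\dots=x_n=\mathbf e_1$. Then $a_1\cdots a_n\,I(a_1s_1,\dots,a_ns_n)$ satisfies the hypotheses of Lemma 4, with $\lambda_i=a_i^2$ and $\kappa=2$.

By Lemmas 4, 6 and 7, the network responses are not a bounded family. By Lemma 3(a), the response is hypertranscendental for almost every $\pi$.

Now let $\Omega=\{(\pi,y):y\in Y_\pi\}$. Lemma 2 at $\theta_\infty$, together with analytic dependence of solutions over finite times, shows that $\Omega$ is open and that $\hat y$ is analytic on it.

Let $C$ be a component of $\Omega$. Take a point of $C$ and slide $\theta_0$ along its trajectory to $\theta_\infty$. This path stays in $C$, and ends at a regular configuration whose outputs equal the labels. Hence $C$ contains the point $\big(\pi,(F(x_i;\theta_0))_{i\ge1}\big)$ for a nonempty open set of regular $\pi$. At almost all of these points, the Taylor series of $\hat y_\pi$ is hypertranscendental.

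The Taylor series of $\hat y_\pi$ at $y$ form a family indexed by $(\pi,y)\in C$. This family is not bounded, so almost every member is hypertranscendental. Since $\Omega$ has countably many components, Fubini's theorem shows that, for almost every $\pi$, the series is hypertranscendental at almost every $y\in Y_\pi$. Every component of $Y_\pi$ contains such a point. ∎

### 4.2 ReLU

Suppose that no preactivation vanishes at the configuration $\pi$. Each hidden neuron then has *gates* $g_0,\dots,g_n\in\{0,1\}$, which record whether it is active on $x_0,\dots,x_n$. Attach to the neuron the vector

$$\Big(\prod_{i\in S}g_i\Big)_{S\subset\{0,\dots,n\},\ 1\le|S|\le3}.$$

A set of neurons is *rich* if these vectors span the whole space.

**Assumption 2.** No preactivation vanishes at $\pi$, and every hidden layer is the union of two disjoint rich sets.

This holds for wide layers under Gaussian initialization.

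**Lemma 8.** Fix the inputs of a layer. Let its neurons be independent and identically distributed, with nondegenerate centered Gaussian weights and biases. Let $\Sigma$ be the covariance of the $n+1$ preactivations of one neuron.

(a) If $\omega=\lambda_{\min}(\Sigma)/\max_i\Sigma_{ii}$ is positive, then $Cn^3\omega^{-3/2}$ neurons form a rich set with probability at least $1-e^{-n}$. Here $C$ is an absolute constant.

(b) If the inputs have dimension at least three, and any four or fewer are affinely independent, then the probability of richness tends to $1$ with the number of neurons, even when $\Sigma$ is singular.

**Theorem 2.** Let $\sigma$ be ReLU, let $d\ge2$, and let the depth be arbitrary. For almost every configuration $\pi$ satisfying Assumption 2, there is an open ball $Y'_\pi\subset Y_\pi$ around the initial outputs on which the gates stay constant during training and $\hat y_\pi$ is analytic and hypertranscendental.

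*Proof.* There are finitely many assignments of gates, so we fix one that satisfies Assumption 2. Replace each ReLU by multiplication by its gate. This gives a polynomial gradient system defined for every $\pi$, which we treat as the network in this proof. If $\pi$ is regular and really has these gates, then for small $s$ the two flows stay near $\theta_0$ and coincide. By Lemma 3(a), it suffices to show that the polynomial system is regular for some $\pi$, and that its responses are not a bounded family.

For a positive definite matrix $K$, consider the training system in $(\nu,\zeta)\in\mathbb R^n\times\mathbb R$, started at $0$, with

$$V_1=\partial_{\nu_1}+\nu_2\,\partial_\zeta,\quad V_i=\partial_{\nu_i}\ \ (i\ge2),\qquad f_i=(K\nu)_i+\nu_i^2\ \ (i\ge1),\qquad f_0=\zeta.\tag{4}$$

Its response is $\int_0^\infty\nu_2\,\dot\nu_1\,dt$.

**Lemma 9.** The polynomial system is regular for some $\pi$. If its responses form a bounded family, then the responses of (4) form a bounded family in $K$.

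Let $K$ have diagonal $\lambda_1,\dots,\lambda_n$, entries $K_{2j}=K_{j2}=\gamma_j$ for $j\ge3$, and zeros elsewhere. Let $I$ be the coefficient of $\gamma_3\cdots\gamma_n$ in the response of (4). For $n=2$, this means the response itself.

**Lemma 10.** The series $I(\lambda_1^2s_1/4,\dots,\lambda_n^2s_n/4)$ satisfies the hypotheses of Lemma 4, with $\kappa=1/2$.

If the responses of the polynomial system were bounded, Lemmas 9 and 3(b) would make $I$ a bounded family in $\lambda$. This contradicts Lemmas 10 and 4. ∎

### 4.3 Gradient descent

**Corollary 1.** In the setting of Theorem 1 or 2, the following holds for almost every $\pi$. For all but countably many step sizes $\eta\in(0,2/\lambda_{\max}(K))$, gradient descent converges for labels near the initial outputs, and its trained prediction is hypertranscendental there.

*Proof.* Take a regular $\pi$ with hypertranscendental response. One step sends $(\theta,r)$ to

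$$\theta^+=\theta+\eta\sum_ir_i\nabla f_i,\qquad r^+=r-f(\theta^+)+f(\theta)=r-\eta K(\theta)r+O(|r|^2).$$

This contracts $r$ on a small complex neighborhood of $(\theta_0,0)$, so the limiting value $G(\theta,r)$ of $f_0$ is analytic.

Take the part of degree $k$ in $r$ of the identity $G(\theta^+,r^+)=G(\theta,r)$, and divide by $\eta$. The result is a recursion for the homogeneous parts $G_k$. It is polynomial in $\eta$, and at $\eta=0$ it is the recursion (7) of the flow in Appendix B.2. The operator acting on $G_k$ has eigenvalues $\big(1-\prod_{l=1}^k(1-\eta\mu_l)\big)/\eta$, where the $\mu_l$ are eigenvalues of $K$. These are nonzero on $[0,2/\lambda_{\max}(K))$.

Thus the Taylor coefficients of the response are rational in $\eta$, have no pole on this interval, and equal those of the flow at $\eta=0$. For each $N$, one of the minors that test for complexity at most $N$ (Appendix B.3) is nonzero at $\eta=0$. That minor has finitely many zeros. ∎

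## 5 Absence of closed-form implicit regularizers

We now pass from formulas to optimization problems. We allow auxiliary variables, inequality constraints and degenerate minima.

**Definition 3 (program).** A *program of type at most $k$* consists of functions $R,\Phi,c_1,\dots,c_l$ of type at most $k$ on a connected open set $U\subset\mathbb R^n_y\times\mathbb R^q_z$, and a feasible set $\mathcal S\subset U$ defined by a Boolean combination of sign conditions on the $c_i$. It *predicts* the value $v$ at $y$ if there is a local minimizer $z$ of $R(y,\cdot)$ on $\{z:(y,z)\in\mathcal S\}$ such that $\Phi(y,z')=v$ for all feasible $z'$ near $z$ with $R(y,z')=R(y,z)$.

Auxiliary variables let a program express nonsmooth penalties, such as the $\ell^1$ and nuclear norms.

**Theorem 3.** Let $\hat y$ be analytic and hypertranscendental on a connected open set $Y\subset\mathbb R^n$. A program of type at most $n-1$ predicts $\hat y(y)$ only for a null set of $y\in Y$.

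*Proof.* Let $\mathcal A$ be the ring generated over $\mathbb Q$ by the coordinates and by all partial derivatives of $R$, $\Phi$ and the $c_i$. It is countable and closed under differentiation, and its elements have type at most $n-1$. For a possibly empty tuple $h=(h_1,\dots,h_j)$ in $\mathcal A$, let $M_h$ be the manifold on which $h=0$ and the $dh_i$ are independent.

We first claim that each $\xi\in U$ lies on some $M_h$ with the following property.

$(*)$ Every element of $\mathcal A$ that vanishes at $\xi$ vanishes on $M_h$ near $\xi$.

Choose $h$ with $\xi\in M_h$ and $j$ maximal. Each $(j+1)\times(j+1)$ minor of $d(h,\varphi)$ has the form $D\varphi$, where $D$ is a vector field with coefficients in $\mathcal A$. These fields are tangent to $M_h$ and span its tangent space at $\xi$. By maximality, they preserve the ideal of elements vanishing at $\xi$. Every such element therefore vanishes to infinite order along $M_h$ at $\xi$, and analyticity gives $(*)$.

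By Sard's theorem, we may discard the critical values of the countably many projections $M_h\to\mathbb R^n$. Suppose that the program predicts $\hat y(y)$ at a remaining $y$, through the point $\xi=(y,z)$. Choose $M_h$ as in $(*)$. Near $\xi$ it has coordinates $(y,u)$, where $u$ is a subset of the coordinates of $z$. The $c_i$ have constant signs there, so this part of $M_h$ is feasible.

Minimality gives $\partial_uR=0$ at $\xi$. This condition is the vanishing of certain minors of $d(y,h,R)$, which lie in $\mathcal A$. By $(*)$, $\partial_uR=0$ near $\xi$. Definition 3 then shows that $\Phi$ is locally constant on the fibre through $\xi$, and the same argument gives $\partial_u\Phi=0$ near $\xi$.

Hence, on a neighborhood of $\xi$ in $M_h$, we have $\Phi=p(y)$ for an analytic function $p$ on a ball in $Y$. By Lemma 1(b), $p$ has type at most $n-1$. Countably many such neighborhoods cover all the points $\xi$ under consideration. By Lemma 1(c), none of the corresponding functions $p$ equals $\hat y$ identically, so each agrees with $\hat y$ only on a null set. ∎

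**Corollary 2.** In the setting of Theorem 1 or 2, put $Y=Y_\pi$ or $Y=Y'_\pi$, respectively. Call a function *explicit* if it is built from Liouvillian functions and arbitrary analytic functions of fewer than $n$ variables, using finitely many of the operations in Lemma 1(b). For almost every $\pi$:

(a) No explicit function equals $\hat y_\pi$ on a subset of $Y$ of positive measure.

(b) For every explicit $R(y,\theta)$, the trained parameter $\theta_\infty$ is a strict local minimizer of $R(y,\cdot)$ among interpolating parameters only for a null set of $y\in Y$.

*Proof.* Part (a) follows from Lemma 1. For (b), apply Theorem 3 on each component of $Y$, with $z=\theta$, $c_i=F(x_i;\theta)-y_i$ and $\Phi=F(x_0;\theta)$. These functions have type at most $1\le n-1$. For ReLU, restrict $\theta$ to the component of the region with the initial gates that contains $\theta_0$. ∎

The exceptional configurations do not depend on $R$. The regularizer may therefore be chosen with full knowledge of the inputs and the initialization, and it may consist of countably many pieces. The number of variables cannot be increased, because $R=|\theta-\theta_\infty(y)|^2$ is built from analytic functions of $n$ variables.

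## 6 Discussion

The number of variables needed grows with the sample size. No library of special functions with a bounded number of arguments can therefore describe training for all $n$. For example, when $n>d+2$, Corollary 2 excludes every two-layer regularizer that adds up arbitrary analytic penalties on the individual neurons.

Our results concern exact descriptions at generic configurations, and they do not certify any particular dataset. They are compatible with approximate regularizers, and with closed forms in limits such as infinite width, since complexity can drop in a limit.

For ReLU and for gradient descent, we treat labels near the initial outputs. This refutes any description meant to hold for all labels, but we have not proved the global statement of Theorem 1 in those cases. Very narrow networks, including the one in [1], are outside our hypotheses.

## 7 Conclusion

The prediction of a trained overparameterized network is generically a hypertranscendental function of its labels. As a result, neither formulas nor optimization problems built from analytic functions of fewer variables can describe it exactly. A general explicit theory of implicit bias for these networks must be approximate or asymptotic.

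## Appendix A. Proofs of lemmas

### A.1 Proof of Lemma 5

We take four limits. In each, all derivatives of the $f_i$ converge at the initial point, so the hierarchies converge.

First, use the inputs $x_i/\delta$. Substitute $W_1=\delta W$, and write the remaining parameters as $\vartheta_0+\delta\vartheta$. This substitution is a rescaling. As $\delta\to0$, the dependence on $\vartheta$ disappears. We obtain the network in which only $W$ is trained and the other parameters are frozen at arbitrary values.

Second, route the signal through one neuron in each later hidden layer, with biases chosen at points where $\sigma'\ne0$. The outputs become $\chi\big(\delta\sum_{j=0}^n\sigma(w_j\cdot x_i+b_j)\big)$, where $\chi$ is analytic and $\chi'(0)\ne0$. Subtract $\chi(0)$, divide by $\delta\chi'(0)$, and let $\delta\to0$. This gives $f_i=\sum_{j=0}^n\sigma(w_j\cdot x_i+b_j)$.

Third, substitute $w_j\mapsto\beta w_j$ and $b_j\mapsto\beta b_j+b$, and rescale the outputs as in Assumption 1. The limit is $f_i=\sum_{j=0}^ne^{w_j\cdot x_i+b_j}$, with arbitrary $b_j$ and an arbitrary initial point.

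Finally, for $j\ge1$ choose $v_j$ such that $v_j\cdot(x_i-x_j)<0$ for all $i\in\{0,\dots,n\}\setminus\{j\}$. Start at $w_j=Mv_j$ and $w_0=c$, with $b_j=\log a_j-Mv_j\cdot x_j$ and $b_0=\log\epsilon$. Translate the initial point to $0$ and let $M\to\infty$. After rescaling $f_0$, the limit is (3). ∎

### A.2 Proof of Lemma 6

With $\epsilon_i=\epsilon\,e^{c\cdot x_i}$, the responses of (3) form a family in $(\epsilon,c,a,x)$. By Lemmas 5 and 3(c), they have finite complexity on a nonempty open set, so this family is bounded. By Lemma 3(b), its coefficient of $\epsilon^n$ has finite complexity. That coefficient is

$$\sum_{p\in\mathbb N^n,\ |p|=n}H_p\,\exp\Big(c\cdot\sum_ip_ix_i\Big),$$

where $H_p$ is the coefficient of $\epsilon_1^{p_1}\cdots\epsilon_n^{p_n}$ in the response of (3).

For almost every $x$, the vectors $\sum_ip_ix_i$ are distinct, so the exponentials are linearly independent functions of $c$. Then $I=H_{(1,\dots,1)}$ is a linear combination of the displayed series at finitely many values of $c$. By Lemma 1, it has finite complexity. Lemma 3(a) finishes the proof. ∎

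### A.3 Proof of Lemma 7

When $\epsilon_i=0$, the parameter $w_i$ obeys an autonomous equation. Let $\nu_i(t)$ be the integral of the corresponding residual from $0$ to $t$. Working modulo $\epsilon_1^2,\dots,\epsilon_n^2$, we have $\epsilon_ir_i\equiv\epsilon_i\dot\nu_i$.

Let $\xi,\zeta$ be the first two coordinates of $w_0$. Then

$$\dot\zeta\equiv2^{-1/2}\,\epsilon_1\dot\nu_1\,e^{(\xi+\zeta)/\sqrt2}.$$

So $\zeta$ is divisible by $\epsilon_1$, and $f_0\equiv1+\zeta$. In the exponential we may set $\epsilon_1=0$. In that case $\zeta=0$ and $\dot\xi\equiv e^\xi\sum_{j\ge2}\epsilon_j\dot\nu_j$, which gives $e^{-\xi}\equiv1-\sum_{j\ge2}\epsilon_j\nu_j$. Raising this to the power $-1/\sqrt2$ and expanding, we get

$$I=C\int_0^\infty\nu_2\cdots\nu_n\,\dot\nu_1\,dt,$$

where $C>0$ depends only on $n$. Lemma 2 justifies taking Taylor coefficients before letting $t\to\infty$.

It remains to compute $\nu_i$. Drop the index, take the initial residual $as$, and put $u=e^{w\cdot x}$. Then $\dot u=au^2r$ and $r=a(1+s-u)$, so $a\nu=1-1/u$. The function $v=1-(1+s)/u$ satisfies

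$$\dot v=-\frac{\Lambda v}{1-v},\qquad v(0)=-s,\qquad\Lambda=a^2(1+s)^2.$$

Hence $ve^{-v}=-se^se^{-\Lambda t}$, and Lagrange inversion gives

$$a\nu=\frac{s+v}{1+s},\qquad v=\sum_{k\ge1}\frac{k^{k-1}}{k!}(-se^s)^ke^{-k\Lambda t}.$$

These series converge absolutely for small $s$, so we may integrate term by term. The terms $e^{-(m\cdot\Lambda)t}$ in which some $m_j$ is zero form $I_0\in\mathcal O[[s]]$. The others give the sum in (2), with $c_m(0)$ a nonzero real multiple of $\lambda_1$. ∎

### A.4 Proof of Lemma 8

If a set of neurons is not rich, some nonzero multilinear polynomial of degree at most three, without constant term, vanishes on all its gate vectors. Let $S$ index a monomial of top degree. Whatever the gates outside $S$ are, some choice of the gates in $S$ makes the polynomial nonzero. A new neuron with such gates enlarges the span.

(a) Normalize $\max_i\Sigma_{ii}=1$. Write the preactivations as $z'+\sqrt\omega\,z''$, where $z'$ and $z''$ are independent centered Gaussian vectors and $z''$ is standard. With probability at least $c\,\omega^{3/2}$, we have $|z'_i|\le\sqrt\omega$ for all $i\in S$. Given such a $z'$ and the gates outside $S$, every choice of the gates in $S$ has probability bounded below by an absolute constant. So each new neuron enlarges the span with probability at least $c'\omega^{3/2}$, until the set is rich. At most $(n+1)^3$ enlargements are needed, and a Chernoff bound gives the claim.

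(b) There is a hyperplane containing the inputs indexed by $S$ and no others. Small perturbations of it realize all gates in $S$ and leave the other gates unchanged. Thus the gate vectors of positive probability form a rich set. Each of these finitely many vectors appears with probability tending to $1$. ∎

### A.5 Proof of Lemma 9

*Reduction to the last two layers.* Use inputs $Mx_i$, where the $x_i$ have positive entries and $x_1,x_2$ are not parallel. Start the biases at $0$, and start every entry of $W_1,\dots,W_{L-2}$ at $M$. Divide the outputs by $M^{L-1}$ and let $M\to\infty$. We obtain the degeneration

$$f_i=\sum_qg_{iq}\,a_q\,(w_q\cdot\phi_i),\qquad V_i=\nabla f_i,$$

with an arbitrary initial point. Here $q$ runs over the last hidden layer, and $g_{iq}$ is the gate of neuron $q$ on input $i$.

If $L=2$, then $\phi_i=x_i$. Otherwise, $\phi_i$ is a positive multiple of the indicator vector of the neurons in layer $L-2$ that are active on input $i$. By the choice of inputs or by richness, $\Gamma_{ij}=\phi_i\cdot\phi_j$ is positive for all $i,j$, and $\phi_1,\phi_2$ are not parallel. We can therefore choose $w$ such that the numbers $z_i=w\cdot\phi_i$ are nonzero and $\Gamma_{01}z_2\ne\Gamma_{02}z_1$.

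*Signed amplitudes.* Start the neurons of the first rich set at $(a_q,w_q)=(1,w)$, and those of the second at $(1,0)$. For a real vector $A$, keep the fields $V_i$ and replace the functions by

$$f_i^A=\sum_qA_q\,g_{iq}\,a_q\,(w_q\cdot\phi_i).$$

The fields act linearly on each neuron separately. For positive $A$, this system is therefore equivalent to multiplying the initial value of neuron $q$ by $\sqrt{A_q}$, so it is a degeneration.

Let $\mu(S)$ and $\mu'(S)$ be the sums of $A_q\prod_{i\in S}g_{iq}$ over the first and second sets. Richness allows us to prescribe both freely for $1\le|S|\le3$. Direct differentiation gives, at the initial point,

$$V_jf_i^A=\mu(\{i,j\})\,(\Gamma_{ij}+z_iz_j)+\mu'(\{i,j\})\,\Gamma_{ij},$$

$$V_lV_jf_i^A=\mu(\{i,j,l\})\,(2\Gamma_{ij}z_l+\Gamma_{il}z_j+\Gamma_{jl}z_i).$$

Set $\mu(\{i\})=1/(2\Gamma_{ii}z_i)$ for $i\ge1$, and $\mu(\{0,1,2\})=1$. Set $\mu(S)=0$ for the other $S$ with $1\le|S|\le3$. Given a positive definite $K$ and $\delta>0$, choose $\mu'$ so that $V_jf_0^A=0$ and $V_jf_i^A=\delta K_{ij}$ for $i\ge1$. We can take $A$ to be affine in $\delta$.

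This system is regular, so the determinant of the kernel is a nonzero polynomial in $A$. For positive $A$ the kernel is positive semidefinite, so almost every positive $A$ gives a regular degeneration. This proves the first assertion. Under the boundedness hypothesis, Lemma 3(c) and (a) now show that the family indexed by all regular real $A$ is bounded.

*The limit.* Replace $V_i$ by $\delta V_i$ and each $f_i^A$ by $\delta^{-2}f_i^A$, and let $\delta\to0$. The entries of the hierarchy involving three or more fields tend to zero. The only entries that can remain nonzero are

$$V_jf_i=K_{ij},\qquad V_iV_if_i=2\quad(i\ge1),\qquad V_2V_1f_0=B,\qquad V_1V_2f_0=B',$$

where $B-B'=\Gamma_{01}z_2-\Gamma_{02}z_1\ne0$. This is the hierarchy of (4), with $f_0$ replaced by $B'\nu_1\nu_2+(B-B')\zeta$. Bounded complexity passes to limits (Appendix B.3), so this response has finite complexity.

The endpoint $\nu(\infty)$ solves $(K\nu)_i+\nu_i^2=s_i$ and is algebraic in $s$. By Lemma 1, $\zeta(\infty)$ has finite complexity for every positive definite $K$. Lemma 3(a) completes the proof. ∎

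### A.6 Proof of Lemma 10

All Taylor coefficients in question lie in $\mathbb Q(\lambda)$, so we may take positive $\lambda_i$ that are algebraically independent over $\mathbb Q$. The uncoupled equation $\dot\nu_i=\lambda_i^2s_i/4-\lambda_i\nu_i-\nu_i^2$, with $\nu_i(0)=0$, has the solution $\nu_i^*+u_i$, where

$$\Lambda_i=\lambda_i\sqrt{1+s_i},\qquad\nu_i^*=\frac{\Lambda_i-\lambda_i}2,\qquad u_i=\Lambda_i\sum_{k\ge1}\rho_i^ke^{-k\Lambda_it},\qquad\rho_i=\frac{\lambda_i-\Lambda_i}{\lambda_i+\Lambda_i}.$$

Note that $\rho_i=-s_i/4+O(s_i^2)$.

The coordinate $\nu_1$ is uncoupled. Modulo the squares $\gamma_j^2$, we have $\gamma_j\nu_j\equiv\gamma_j(\nu_j^*+u_j)$. For $S\subset\{3,\dots,n\}$, let $u_S$ be the coefficient of $\prod_{j\in S}\gamma_j$ in $\nu_2-\nu_2^*$. Then $u_\emptyset=u_2$, and for $S\ne\emptyset$,

$$\dot u_S+\Lambda_2u_S=-\sum_{T\subset S}u_T\,u_{S\setminus T}-\begin{cases}\nu_j^*+u_j&\text{if }S=\{j\},\\0&\text{otherwise.}\end{cases}\tag{5}$$

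Solve (5) by induction on $S$ and on the degree in $s$. Each step inverts $d/dt+\lambda_2$. Thus every Taylor coefficient of $u_S$ is a finite sum of terms $c\,t^ke^{-(m\cdot\lambda)t}$, where $c\in\mathbb Q(\lambda_2,\dots,\lambda_n)$ and $m\in\mathbb N^n$ is supported in $S\cup\{2\}$.

Call such a term *full* if $m_j\ge1$ for every $j\in S$. A product of terms of $u_T$ and $u_{S\setminus T}$ is full exactly when both factors are. The full parts therefore satisfy (5) with $\nu_j^*$ deleted. This determines them, because $d/dt+\lambda_2$ is injective on sums of full terms when $S\ne\emptyset$.

It follows that the full part of $u_S$ is $\sum b_m\rho^me^{-(m\cdot\Lambda)t}$, summed over nonzero $m$ with $m_1=0$ and $\{j\ge3:m_j>0\}=S$. Here $b_m=\Lambda_2$ when $S=\emptyset$, and otherwise

$$(m\cdot\Lambda-\Lambda_2)\,b_m=\sum b_{m'}b_{m''}+\begin{cases}\Lambda_j&\text{if }m=m_j\mathbf e_j,\\0&\text{otherwise.}\end{cases}\tag{6}$$

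The sum runs over decompositions $m=m'+m''$ into nonzero vectors whose supports share no index $j\ge3$. The right side of (6) always contains at least one term. By induction, $b_m>0$ whenever $\Lambda_j>\Lambda_2>0$ for all $j\ge3$. Hence $b_m$ is a nonzero rational function of $\Lambda_2,\dots,\Lambda_n$, and its value at $s=0$ is a unit of $\mathcal O$.

Finally, $I=\int_0^\infty u_{\{3,\dots,n\}}\,\dot u_1\,dt$, plus $\nu_1^*\nu_2^*$ when $n=2$. Terms that are not full produce denominators $m\cdot\lambda$ in which some $m_j$ is zero. These terms and $\nu_1^*\nu_2^*$ belong to $I_0$. The full terms give

$$-\sum_{m\in\mathbb N_+^n}\frac{m_1\Lambda_1^2\;b_{m-m_1\mathbf e_1}\;\rho^m}{m\cdot\Lambda},$$

which has the required form. ∎

## Appendix B. Proofs of technical lemmas

### B.1 Proof of Lemma 1

(a) A function of $k$ variables has $\binom{N+k}k$ derivatives of order at most $N$. An algebraic or Liouvillian function lies in a finitely generated field that is closed under all partial derivatives.

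(b) Polynomial relations survive substitution, so the chain rule gives

$$\tau_N\big(\varphi(\psi_1,\dots,\psi_q)\big)\le\tau_N(\varphi)+\sum_i\tau_N(\psi_i).$$

Arithmetic is composition with rational functions, and $\tau_N(\partial_i\varphi)\le\tau_{N+1}(\varphi)$. The derivatives of orders $1,\dots,N$ of an implicit function $z(y)$ are rational in the functions $(\partial^\alpha h)(y,z(y))$ with $|\alpha|\le N$.

(c) A hypertranscendental $\varphi$ has $\tau_N=\binom{N+n}n$. Conversely, suppose that $P(s,(\partial^\gamma\varphi)_\gamma)=0$, where $P\ne0$ has least degree in the derivative variables. Let $\alpha$ be the largest index occurring in $P$, in graded lexicographic order. By minimality, the derivative of $P$ with respect to that variable does not vanish at $\varphi$.

Differentiating the relation then expresses each $\partial^{\alpha+\beta}\varphi$, $\beta\ne0$, rationally through $s$ and smaller derivatives. Only $O(N^{n-1})$ indices of order at most $N$ lie outside $\alpha+\mathbb N^n$. ∎

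### B.2 Proof of Lemma 2

Treat $(\theta,r)$ as independent variables. Then $\dot r=-K(\theta)r$, where $K(\theta)_{ij}=V_jf_i(\theta)$. On a small complex neighborhood of $\theta_0$ and of the parameters, $\operatorname{Re}(\bar r^\top K(\theta)r)\ge c|r|^2$ for some $c>0$. Hence $|r(t)|\le e^{-ct}|r(0)|$, and $\theta$ moves a total distance $O(|r(0)|)$. For small $r(0)$, the solution stays in the neighborhood and converges uniformly.

The limiting value $G(\theta,r)$ of $f_0$ is therefore analytic, and it is constant along the flow. Its homogeneous parts in $r$ satisfy

$$G_0=f_0,\qquad\big(K(\theta)r\big)\cdot\partial_rG_k=\sum_ir_i\,V_iG_{k-1}.\tag{7}$$

On forms of degree $k\ge1$, the eigenvalues of the operator on the left are sums of $k$ eigenvalues of $K(\theta)$. Its determinant is thus a polynomial in $K(\theta)$ that is nonzero at positive definite matrices. Cramer's rule and induction on $k$ give the last assertion. ∎

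### B.3 Proof of Lemma 3

For a series $H$, form the matrix whose finitely many columns list the Taylor coefficients of the monomials in the definition of complexity. Then $H$ has complexity at most $N$ exactly when all maximal minors vanish. Each minor is a polynomial in finitely many coefficients of $H$. In particular, complexity at most $N$ passes to coefficientwise limits.

(a) Suppose that the members have finite complexity on a set of positive measure. Then one value of $N$ works on a set of positive measure. The corresponding minors are quotients of analytic functions on the connected set $\Pi$, so they vanish identically.

(b) Let $\mathcal M$ be the fraction field of the analytic functions on $\Pi$. By the minor criterion and Lemma 1(c), a family is bounded exactly when it has type at most $n-1$ as an element $H\in\mathcal M[[s]]$.

Let $D$ be a parameter derivative. It preserves $\mathcal M$ and commutes with the $\partial_{s_i}$. Choose a transcendence basis $T$ among the derivatives of $H$ of order at most $N$. Differentiating minimal polynomials shows that each $D\partial^\alpha H$ with $|\alpha|\le N$ is algebraic over $\mathcal M(T,DT)$. Thus $\tau_N(DH)\le2\tau_N(H)$.

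(c) Rescaling preserves complexity. Systems converging to a regular system are eventually regular, and their responses converge coefficientwise by Lemma 2. ∎

### B.4 Proof of Lemma 4

Suppose that $P(I)=0$, where $P$ is a nonzero polynomial over $\mathbb R[\lambda]$ in the derivatives $\partial^\alpha I$, $|\alpha|\le N$. Choose $P$ of least degree in these variables, and let $P_\alpha$ be its partial derivatives. By minimality, the linearization $\mathcal L=\sum_\alpha P_\alpha(I)\,\partial^\alpha$ is a nonzero operator. Write

$$\mathcal Ls^p=\sum_\beta Q_\beta(p)\,s^{p+\beta},\qquad Q_\beta\in\mathbb R(\lambda)[p_1,\dots,p_n],$$

where $\beta\in\mathbb Z^n$ has entries at least $-N$.

Order $\mathbb Z^n$ first by the sum $|\beta|$ of the entries, and then lexicographically by $(\beta_2,\dots,\beta_n)$. This order is compatible with addition, and $j\mathbf e_1$ is the least element of $\mathbb N^n$ with sum $j$. Let $\beta_*$ be the least index with $Q_{\beta_*}\ne0$, and put $Q=Q_{\beta_*}$. We will show that $Q=0$.

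Fix $j\ge0$. Take $m\in\mathbb N_+^n$ with $\gcd(m)=1$ and with all entries sufficiently large. Put $\ell=m\cdot\lambda$. Below, "pole" means a pole along $\ell=0$. The finitely many $Q_\beta$ with $|\beta|\le|\beta_*|+j$ have no pole, since their denominators have only finitely many linear factors.

*Linearizing at the pole.* Let $B$ be the sum of the terms of (2) indexed by multiples of $m$. Then $B$ is divisible by $s^m$, and $I-B$ has no pole. By Taylor's formula,

$$P(I-B)=-\mathcal LB+(\text{terms of degree at least }2|m|-2N\text{ in }s).$$

So the coefficients of $\mathcal LB$ of degree less than $2|m|-2N$ have no pole. For large $m$, this includes the coefficient of $s^{m+j\mathbf e_1+\beta_*}$, which is

$$\sum_{\gamma\in\mathbb N^n,\ \ \beta+\gamma=\beta_*+j\mathbf e_1}Q_\beta(m+\gamma)\,B_{m+\gamma}.\tag{8}$$

*Counting pole orders.* Put $\Delta=m\cdot\Lambda-\ell=\kappa\sum_im_i\lambda_is_i+O(|s|^2)$. In degrees below $2|m|$,

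$$B=s^mc_m(s)\sum_{k\ge0}\frac{(-\Delta)^k}{\ell^{k+1}}.$$

Thus $B_{m+\gamma}$ has a pole of order at most $|\gamma|+1$ when $|\gamma|\le j$. For $\gamma=j\mathbf e_1$ the order is exactly $j+1$, since the leading numerator is the unit $c_m(0)(-\kappa m_1\lambda_1)^j$.

In (8), any term with $\beta>\beta_*$ has $\gamma<j\mathbf e_1$, and hence $|\gamma|<j$. Such a term has a pole of order at most $j$. Because (8) has no pole, $Q(m+j\mathbf e_1)$ must vanish on $m\cdot\lambda=0$.

*Varying $m$ and $j$.* Clear denominators, so that $Q=Q(p;\lambda)$ is a polynomial. The admissible $m$ are Zariski dense, since their entries may be chosen from $n$ disjoint infinite sets of large primes. Hence

$$Q\Big(m+j\mathbf e_1;\ \lambda_1,\dots,\lambda_{n-1},\ -\frac1{m_n}\sum_{i<n}m_i\lambda_i\Big)=0$$

identically in $m$. Substitute $m=p-j\mathbf e_1$. As a polynomial in $\lambda_n$, $Q$ then has the root

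$$\frac1{p_n}\Big(j\lambda_1-\sum_{i<n}p_i\lambda_i\Big)$$

for every $j\ge0$. These roots are distinct, so $Q=0$, a contradiction.

Finally, if $I$ were a bounded family on a nonempty open set, the minors of Appendix B.3 would vanish in $\mathbb R(\lambda)$. This would give a relation of the kind just excluded. ∎
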